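\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\T}{\mathcal{T}}

\title{Feature-Selective MAX-VAR Canonical Correlation Analysis:\\
The Optimal Approximation Ratio Is the Cube Root of the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MAX-VAR generalized canonical correlation analysis (GCCA) extracts a representation shared by several views of the same $L$ entities. With quadratic regularization it is an eigenvalue problem. With the lasso, group-lasso or elastic-net penalties used for feature selection, the standard algorithm is only guaranteed to reach a stationary point. We determine how close to the global optimum an efficient algorithm can get. For any fixed number of canonical components, we give a deterministic polynomial-time algorithm whose cost is within a factor $O(L^{1/3})$ of the optimum. It needs no assumption on the data, the number of views or the penalty weights. We then show that the exponent is optimal: under the randomized exponential time hypothesis, no polynomial-time algorithm achieves $L^{1/3-\epsilon}$, even for two views and one component. For features of norm at most one and a small penalty weight $\beta$, the optimal dimension-free ratio is likewise $\beta^{-2/3+o(1)}$. The lower bound cannot come from instances in which the views match exactly. It rests on an extrapolation formula that counts the linear factors of a polynomial, to very high precision, from the probabilities that it vanishes on small random subspaces.
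\end{abstract}

\section{Introduction}
Generalized canonical correlation analysis (GCCA) looks for structure common to several descriptions, or views, of one set of entities. Its MAX-VAR formulation \cite{horst,carroll,kettenring} fits a linear function of every view to a single orthonormal representation. In applications such as word embedding \cite{rastogi} and genomics \cite{witten}, the views have very many features, and most of them are irrelevant. It is then natural to select features while computing the representation.

Fu, Huang, Hong, Sidiropoulos and So \cite{fu} do this by adding convex penalties to MAX-VAR, with row sparsity as their main example. Their analysis of the resulting algorithm, \texttt{AltMaxVar}, has two parts. For quadratic penalties and sufficiently accurate inner steps, it approaches a global optimum. For feature-selective penalties, it approaches a Karush--Kuhn--Tucker (KKT) point. Fast global algorithms for the quadratic case are well developed \cite{ge,allenzhu}. This leaves the question of how much optimality must be given up in order to select features.

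Existing work on sparse CCA does not answer this question. Cardinality-constrained versions are NP-hard, and admit spectrum-dependent guarantees or exact mixed-integer formulations \cite{asteris,li}. Gaussian models exhibit sample-size barriers under the planted clique hypothesis \cite{gao}. For cardinality-constrained sparse PCA, Chan \emph{et al.} \cite{chan} obtain a ratio equal to the cube root of the number of features. That is a different objective, and their hardness results do not match the ratio. The methods of Brieden \emph{et al.} \cite{brieden} maximize the Euclidean norm over a convex body within $O(\sqrt{L/\log L})$. This factor is squared by the least squares term of MAX-VAR, so it gives a nearly linear ratio. Hardness of the $\ell_2/\ell_1$ ratio on a subspace, which has no least squares term, is studied in \cite{bhattiprolu}.

\smallskip\noindent
{\bf Contributions} We identify the approximation exponent of the feature-selective formulations of \cite{fu}. First, we give an $O(\sqrt K\,L^{1/3})$-approximation for $K$ components. When the features have norm at most one and the penalty weights are at least $\beta\in(0,1]$, its ratio is also $O(\sqrt K\,\beta^{-2/3})$. Second, and mainly, we prove that both exponents are optimal for every fixed $K$, assuming the randomized exponential time hypothesis. To our knowledge, neither the upper bounds nor the lower bounds were known.

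\smallskip\noindent
{\bf Notation} For vectors, $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The mixed norms $\|\cdot\|_{2,1}$ and $\|\cdot\|_{1,1}$ add up the Euclidean and $\ell_1$ norms of the rows, respectively. The standard basis vectors are $e_1,e_2,\ldots$.

\section{Background}
Let $X_i\in\mathbb{R}^{L\times M_i}$, $i=1,\ldots,I$, be the views. Rows are entities and columns are features. For $K\le L$, feature-selective MAX-VAR GCCA \cite{fu} is the problem
\begin{equation}\label{eq:main}
\min_{\{Q_i\},\ G^TG=I_K}\ \sum_{i=1}^I\Big(\tfrac12\|X_iQ_i-G\|_F^2+\tfrac{\mu_i}{2}\|Q_i\|_F^2+\beta_i\|Q_i\|_{\diamond}\Big),
\end{equation}
where $Q_i\in\mathbb{R}^{M_i\times K}$, $G\in\mathbb{R}^{L\times K}$ and $\mu_i,\beta_i\ge0$. The norm $\|\cdot\|_\diamond$ is either $\|\cdot\|_{2,1}$ or $\|\cdot\|_{1,1}$. This covers all the regularizers listed in \cite{fu} except nonnegativity. Inputs are rational, and we write $\beta=\min_i\beta_i$. An algorithm has \emph{ratio} $R$ if it returns a feasible point whose cost is at most $R$ times the optimum.

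Stationarity alone gives no finite ratio. Take $K=1$, $X_1=X_2=e_1\in\mathbb{R}^2$, $\mu_i=0$ and $\beta_i=\beta$. Then $Q_i=0$, $G=e_2$ is a KKT point of cost $1$, whereas the optimum is at most $2\beta$.

For $K=1$, collect the unknowns in $x=(q_1,\ldots,q_I,g)$. Problem~\eqref{eq:main} becomes
\begin{equation}\label{eq:one}
f^*=\min\big\{f(x):\ x\in\mathcal X,\ \|Ex\|=1\big\},\qquad f(x)=\|Cx\|^2+\|Dx\|_1.
\end{equation}
Here $Ex=g$, the matrix $C$ collects the quadratic terms, and $D$ collects the sparsity terms. The subspace $\mathcal X$ lets us require $g$ to be orthogonal to components found earlier. The two parts of $f$ scale differently, and we have
\begin{equation}\label{eq:scale}
f(tx)\le\max\{1,t^2\}\,f(x)\qquad(t\in\mathbb R).
\end{equation}

Our lower bound assumes the \emph{randomized exponential time hypothesis} (rETH): there is $c>0$ such that no bounded-error randomized algorithm solves 3-SAT on $N$ variables in time $O(2^{cN})$. By the sparsification lemma \cite{ipz} and the usual splitting of variables, we may assume that a formula has at most $N$ variables and at most $N$ clauses, and that each variable occurs at most three times.

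\section{Proposed Algorithm}
\subsection{Anchors and Their Selection}
The only nonconvex part of \eqref{eq:one} is the normalization. Given an \emph{anchor} $r\in\mathbb{R}^L$ and $t>0$, we replace it by a linear constraint:
\begin{equation}\label{eq:anchor}
\min\big\{f(x):\ x\in\mathcal X,\ r^TEx=t\big\}.
\end{equation}
This device is familiar from the search for sparse vectors in subspaces \cite{spielman,demanet}. It works if $r$ is well correlated with an optimal $g$.

To find such anchors, let $\tau$ be a guess of $f^*$, and put $C_\tau=C/\sqrt\tau$, $D_\tau=D/\tau$ and $\rho=\lceil L^{1/6}\rceil$. For a matrix $Y$ with $L$ columns, all in $\mathcal X$, define
\[
\mathcal N(Y)=\tfrac12\|C_\tau Y\|_*+\rho\|D_\tau Y\|_{2,1}.
\]
If $f^*>0$, then $\mathcal N(Y)=0$ implies $EY=0$. Duality of norms therefore gives
\begin{equation}\label{eq:dual}
\max_{\mathcal N(Y)\le1}{\rm Tr}(EY)
=\min_{E=PC_\tau+RD_\tau\ {\rm on}\ \mathcal X}\ \max\Big\{2\|P\|_2,\ \max_j\|r_j\|/\rho\Big\},
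\end{equation}
where the $r_j$ are the columns of $R$. Solving \eqref{eq:dual} to a small constant relative accuracy yields one of the following:
\begin{itemize}
\item[(A)] a matrix $Y$ with ${\rm Tr}(EY)\ge\mathcal N(Y)>0$;
\item[(B)] a decomposition $E=PC_\tau+RD_\tau$ on $\mathcal X$ with $\|P\|_2\le3/4$ and all $\|r_j\|\le3\rho/2$.
\end{itemize}
The first outcome contains a good solution, and the second contains a good anchor.

\medskip\noindent
{\bf Algorithm 1} (one component; infeasible anchored problems are skipped)
\begin{enumerate}
\item Solve \eqref{eq:anchor} with $t=1$ and $r=e_1,\ldots,e_L$. Let $f_0$ be the least value. If $f_0=0$, normalize the corresponding solution and return it.
\item For each integer power $\tau$ of $4$ in $[f_0/L,4f_0]$, collect candidates as follows.
\begin{itemize}
\item In case (A), use a singular value decomposition to find an orthogonal $V$ such that $C_\tau YV$ has orthogonal columns. Take the columns of $YV$.
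\item In case (B), take the solutions of \eqref{eq:anchor} with $t=1/4$ and $r=r_j$, for all $j$.
\item If $\beta>0$, also take the solutions of \eqref{eq:anchor} with $t=\beta I/(2\tau)$, where $r$ ranges over all features.
\end{itemize}
\item Add a feasible point with all $q_i=0$. Divide each candidate $x$ with $Ex\ne0$ by $\|Ex\|$, and return the cheapest.
\end{enumerate}
For $K>1$, run Algorithm 1 $K$ times. Each run requires $g$ to be orthogonal to the earlier outputs.

\subsection{Computational Complexity}
Each run solves $O(\log(2L))$ instances of \eqref{eq:dual} and $O(L+\log(2L)\sum_iM_i)$ convex quadratic programs. The square roots in $C$ can be replaced by rationals at the price of a constant factor. After the kernel of $\mathcal N$ is removed, its unit ball has inner and outer radii of polynomial bit length. The ellipsoid method thus applies to \eqref{eq:dual} \cite{gls}, and polynomially many bits suffice for $V$. For fixed $K$, the method takes deterministic polynomial time.

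Since \texttt{AltMaxVar} with admissible step sizes never increases the cost \cite{fu}, it can be started from our output without losing the guarantees below.

\section{Approximation Properties}
We begin with the guarantee for the algorithm. All proofs are in the Appendix.

\begin{Theorem}\label{thm:upper}
The method of Section 3 has ratio $O(\sqrt K\,L^{1/3})$ for Problem~\eqref{eq:main}. If every feature has norm at most one and $\beta>0$, it also has ratio $O(\sqrt K\max\{1,\beta^{-2/3}\})$. The implied constants are absolute.
\end{Theorem}

Case (A) loses a factor $\sqrt L/\rho$ in the penalty, and case (B) loses a factor $\rho^2$ in the fit. The cube root balances the two. Our main result is that no other efficient method does substantially better.

\begin{Theorem}\label{thm:lower}
Assume rETH, and fix $\epsilon\in(0,1/3)$ and $K\ge1$. No randomized polynomial-time algorithm for Problem~\eqref{eq:main} has ratio $L^{1/3-\epsilon}$, and none has ratio $\beta^{-2/3+\epsilon}$. This holds for either choice of $\|\cdot\|_\diamond$, and even if only the optimal value is to be estimated. It holds already for two views, features of norm at most one, $\beta_1=\beta_2<1$ and $\mu_1=\mu_2=0$. It remains true for any choice of $\mu_i\in[0,\beta^2]$.
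\end{Theorem}

The hard instances have $\exp((\log L)^{O_\epsilon(1)})$ features. Polynomial time always refers to the size of the whole input. The instances are obtained by randomly compressing the rows of the following matrices.

\begin{Prop}\label{prop:gap}
Fix an even integer $s\ge14$, and put $m=s^3/4$. There is a randomized reduction, running in time $2^{o(N)}$, that maps a 3-SAT formula of size $N$ to a prime $p$ with $\log p=N^{\Omega(1)}$ and two matrices $A,B$. Both matrices have $n$ columns, all of norm at most $2$. With $k=p^m$, the following hold with probability $1-o(1)$.
\begin{itemize}
\item[(a)] If the formula is satisfiable, some $z^*$ has $\|z^*\|_1\le2k$, $\|Az^*\|^2\ge k/p^3$ and $\|Bz^*\|\le2s$.
\item[(b)] If it is unsatisfiable, every $z\in\mathbb R^n$ satisfies
\begin{equation}\label{eq:sound}
\|Az\|\le p^{2s^2}\big(\|Bz\|+k^{-3/2}\|z\|_1\big).
\end{equation}
\end{itemize}
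\end{Prop}

Note that $p^{2s^2}=k^{8/s}$ is an arbitrarily small power of $k$. Up to such factors, (a) provides a $k$-sparse vector that is much longer under $A$ than under $B$. Part (b) rules out such vectors even at sparsity $k^3$.

\begin{Remark}
It is necessary that the good solution in (a) fit imperfectly. Suppose a good solution of \eqref{eq:one} satisfies $Cx=0$, and run Algorithm 1 on $\ker C$. Case (B) then loses only a factor $O(\rho)$, so the choice $\rho=L^{1/4}$ gives ratio $O(L^{1/4})$. A reduction built only from exact consistency constraints therefore cannot reach the cube root. We need a residual that is small for the intended solution, and that signed combinations of very many other features cannot cancel.
\end{Remark}

The next lemma supplies this residual. Let $\F=\F_p$, and let $\varphi$ be a nonzero vector-valued polynomial on $\F^w$. Write $\eta(\varphi)$ for the number of linear hyperplanes of $\F^w$ on which $\varphi$ vanishes. Write $\pi_\varphi(e)$ for the probability that $\varphi$ vanishes on the span of $e$ independent uniform vectors of $\F^w$.

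\begin{Lemma}\label{lem:extra}
Let $s\ge3$, $w\ge2$ and $\Delta\ge1$ be integers, and let $p\ge\max\{2s,4\Delta^{w^s}\}$ be prime. There are real numbers $\gamma_e$, $s^2\le e\le2s^2$, with $\sum_e|\gamma_e|\le2p^{3s^2}$, such that every nonzero $\varphi$ of degree at most $\Delta$ satisfies
\[
\Big|\eta(\varphi)-\sum_e\gamma_e\pi_\varphi(e)\Big|\le p^{5s^2-s^3}.
\]
\end{Lemma}

The exponent of the coefficients is quadratic in $s$, while that of the precision is cubic. With $k=p^{s^3/4}$, the coefficients are $k^{O(1/s)}$ and the error is at most $k^{-2}$.

\begin{Remark}
The other ingredients of the reduction have established sources. Dinur and Manurangsi \cite{dm} obtain polynomial inapproximability from subexponential reductions with large local labels. Agreement of polynomials on subspaces, and the algebraic test for vanishing on a grid, come from probabilistically checkable proofs \cite{rs,bss}. Vector-valued encodings of this kind appear in \cite{glrsw}. We use the expanders of Guruswami, Umans and Vadhan \cite{guv}, and count their collisions in order of weight as in sparse recovery \cite{berinde}. What we add is Lemma~\ref{lem:extra} and the argument that turns it into \eqref{eq:sound}.
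\end{Remark}

\section{Conclusion and Future Work}
For a fixed number of components, the best polynomial-time ratio for feature-selective MAX-VAR GCCA has exponent $1/3$ in the number of entities, assuming rETH. For normalized features it has exponent $2/3$ in $1/\beta$. The gap between the global and the stationary guarantees of \cite{fu} is thus a property of the problem itself.

These are worst-case results, and we do not claim that Algorithm 1 scales as well as \texttt{AltMaxVar}. We do not know whether the factor $\sqrt K$ is needed. It also remains open whether Theorem~\ref{thm:lower} holds under ${\rm P}\ne{\rm NP}$, or with a number of features polynomial in $L$.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:upper}}
First consider \eqref{eq:one}. Let $x^*$ be optimal and $g^*=Ex^*$. Some coordinate of $g^*$ has magnitude at least $L^{-1/2}$, so \eqref{eq:scale} gives $f^*\le f_0\le Lf^*$. We may thus assume $f^*>0$, and consider a guess with $f^*\le\tau\le4f^*$.

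Suppose an anchor satisfies $|r^Tg^*|\ge t$. Then a multiple of $x^*$, with coefficient in $[-1,1]$, is feasible for \eqref{eq:anchor}. The solution $x$ of \eqref{eq:anchor} therefore has $f(x)\le f^*$ and $\|Ex\|\ge t/\|r\|$. Hence
\begin{equation}\label{eq:anchored}
f(x/\|Ex\|)\le\max\{1,\|r\|^2/t^2\}\,f^*.
\end{equation}

In case (A), let $y_1,\ldots,y_L$ be the columns of $YV$. We have
\[
\sum_l\|C_\tau y_l\|=\|C_\tau Y\|_*,\qquad
\sum_l\|D_\tau y_l\|_1\le\sqrt L\,\|D_\tau Y\|_{2,1},\qquad
\sum_l\|Ey_l\|\ge{\rm Tr}(V^TEYV)={\rm Tr}(EY).
\]
So some $l$ has $Ey_l\ne0$ and $\|Ey_l\|\ge\frac12\|C_\tau y_l\|+\rho L^{-1/2}\|D_\tau y_l\|_1$. After normalization, its cost is at most $(4+\sqrt L/\rho)\tau\le20L^{1/3}f^*$.

In case (B), we use $\|C_\tau x^*\|\le1$ and $\|D_\tau x^*\|_1\le1$ to get
\[
1=(g^*)^TPC_\tau x^*+(g^*)^TRD_\tau x^*\le\tfrac34+\max_j|r_j^Tg^*|.
\]
By \eqref{eq:anchored}, some candidate costs at most $36\rho^2f^*\le144L^{1/3}f^*$.

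Now suppose the features have norm at most one, and put $\phi=\tau/I$. The candidate with all $q_i=0$ costs $I/2=\tau/(2\phi)$, which suffices if $\phi\ge1/8$. Otherwise, choose a view that contributes at most $\phi$ to $f^*$. It satisfies $\|X_iq_i^*-g^*\|\le1/2$ and $\|q_i^*\|_1\le\phi/\beta$. Thus $(g^*)^TX_iq_i^*\ge1/2$, and some feature $r$ has $|r^Tg^*|\ge\beta/(2\phi)$. By \eqref{eq:anchored}, a candidate costs at most $\max\{1,4\phi^2/\beta^2\}\tau$. The second ratio follows from
\[
\min\{4\phi^2/\beta^2,\ 1/(2\phi)\}\le(4\phi^2/\beta^2)^{1/3}(2\phi)^{-2/3}=\beta^{-2/3}.
\]

Finally, let $(\{Q_i^*\},G^*)$ solve \eqref{eq:main} with cost $F^*$. Suppose $d$ components remain to be found. There are orthonormal $c_1,\ldots,c_d\in\mathbb R^K$ such that every $G^*c_l$ is orthogonal to the earlier outputs. The quadratic costs of the points $(\{Q_i^*c_l\},G^*c_l)$ sum to at most the quadratic part of $F^*$. Moreover,
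\[
\sum_l\|Q_i^*c_l\|_1\le\sqrt d\,\|Q_i^*\|_{2,1}\le\sqrt d\,\|Q_i^*\|_\diamond.
\]
The current one-component optimum is therefore at most $F^*/\sqrt d$. The cost of the assembled solution is at most the sum of the costs of its columns, and $\sum_{d\le K}d^{-1/2}\le2\sqrt K$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
Take $A,B$ from Proposition~\ref{prop:gap}, with $N$ large, and put $\beta=k^{-3/2}$ and $\kappa=p^{2s^2}$.

We use the matrix deviation inequality \cite{liaw}. If $\Phi$ has $\ell$ rows and independent uniform $\pm1$ entries, and $S$ is a bounded set, then
\[
\mathbb E\sup_{u\in S}\big|\|\Phi u\|-\sqrt\ell\|u\|\big|\le c\,\mathbb E\sup_{u\in S}|\langle\zeta,u\rangle|.
\]
Here $\zeta$ is a standard Gaussian vector and $c$ is absolute. Let $S$ be the image of the $\ell_1$ unit ball under $A$ or $B$. The right side is then $O(\sqrt{\log2n})$. Multiply $A$ and $B$ by such matrices $\Phi/\sqrt\ell$, with $\ell=\Theta(k^3\log2n)$, and round the entries to $O(\log k)$ bits. With probability at least $0.99$, the results satisfy, for all $z$,
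\[
\big|\|\tilde Az\|-\|Az\|\big|\le\beta\|z\|_1,\qquad
\big|\|\tilde Bz\|-\|Bz\|\big|\le\beta\|z\|_1.
\]
Define two views with $L=2\ell$ rows:
\[
X_1=\frac14\begin{bmatrix}\tilde A\\ \tilde B\end{bmatrix},\qquad
X_2=\frac14\begin{bmatrix}\tilde A\\ 0\end{bmatrix},\qquad \beta_1=\beta_2=\beta .
\]
All features have norm at most one. First let $K=1$.

If the formula is satisfiable, then $\|\tilde Az^*\|\ge\sqrt k/p^2$ and $\|\tilde Bz^*\|\le p$. Take $q_1=q_2=4z^*/\|\tilde Az^*\|$ and $g=X_2q_2$. The fitting cost is at most $p^6/(2k)$, and the two $\ell_1$ penalties total at most $16p^2/k$. Ridge terms with $\mu_i\le\beta^2$ add $O(p^4/k^2)$. The optimum is thus at most $p^6/k$.

If the formula is unsatisfiable, \eqref{eq:sound} gives $\|\tilde Az\|\le3\kappa(\|\tilde Bz\|+\beta\|z\|_1)$ for all $z$. Consider a feasible point of cost $F$. Put $\delta=\sqrt{2F}$, and split $g=(g_1,g_2)$ according to the two blocks of rows. The second view gives $\|g_2\|\le\delta$. The first then gives $\|\tilde Bq_1\|\le8\delta$ and $\|g_1\|\le\|\tilde Aq_1\|/4+\delta$. Since $\beta\|q_1\|_1\le F$,
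\[
1\le\|g_1\|+\|g_2\|\le\tfrac34\kappa(8\delta+F)+2\delta\le8\kappa\delta+\kappa F.
\]
Hence $F\ge1/(512\kappa^2)$.

For fixed $K>1$, replace $X_i$ by ${\rm diag}(X_i,I_{K-1})$. In the satisfiable case the new components cost $O(K\beta)$, so the bound $p^6/k$ still holds. In the unsatisfiable case, take any feasible $(\{Q_i\},G)$. Choose a unit vector $c$ such that the last $K-1$ entries of $Gc$ vanish. Since $\|Q_ic\|_1\le\|Q_i\|_\diamond$, deleting the new coordinates from $(\{Q_ic\},Gc)$ gives a one-component solution of no larger cost. So the lower bound persists.

The quotient of the two bounds is $k/(512p^{4s^2+6})\ge k^{1-17/s}$. Meanwhile $\beta^{-2/3}=k$ and $L=k^{3+o(1)}$. For $s$ large in terms of $\epsilon$, either ratio in the theorem would therefore decide satisfiability in time $2^{o(N)}$, contrary to rETH. Finally, $\log n\le N$ and $\log L=N^{\Omega(1)}$, which gives the stated number of features. \qed

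\section{Proof of Lemma~\ref{lem:extra}}
Let $\Fb$ be the algebraic closure of $\F$. We use three standard facts about algebraic subsets of $\Fb^w$ \cite{heintz,lachaud}.
\begin{itemize}
\item If a set is defined by equations of degree at most $\delta$, the degrees of its irreducible components sum to at most $\delta^w$.
\item An irreducible set of degree $\delta$ is defined by equations of degree at most $\delta$.
\item An irreducible set of degree $\delta$ and dimension $r$ has at most $\delta p^r$ points in $\F^w$.
\end{itemize}

A \emph{cone} is an algebraic set, possibly empty, that is closed under multiplication by scalars. Its irreducible components are cones. For a cone $Y$ and $e\ge0$, let $\pi_Y(e)$ be the probability that the $\Fb$-span of $e$ independent uniform vectors of $\F^w$ lies in $Y$. Let $\eta(Y)$ be the number of linear hyperplanes defined over $\F$ that lie in $Y$. Linear spaces are irreducible, so
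\begin{equation}\label{eq:add}
\pi_{Y\cup Y'}=\pi_Y+\pi_{Y'}-\pi_{Y\cap Y'}.
\end{equation}
Let $Y$ be the common zero set of the homogeneous parts of all coordinates of $\varphi$. This is a cone of codimension at least one. Since $\Delta<p$, we have $\pi_Y=\pi_\varphi$ and $\eta(Y)=\eta(\varphi)$.

Define commuting operators on sequences by
\[
(T_cu)(e)=u(e+1)-p^{-c}u(e),\qquad \mathcal D=T_2T_3\cdots T_s.
\]
Put $\theta=p^{1-s}$ and $\chi(e)=p^{-e}$. Say that a sequence $u$ has \emph{size at most $R$} if $|u(e)|\le R\theta^e$ for all $e\ge0$. For $c\ge2$, the operator $T_c$ does not increase size, because $\theta+p^{-c}\le1$.

\smallskip\noindent
\emph{Claim.} Let $0\le j\le s-1$. Suppose a cone $Y$ has codimension at least $s-j$ and is defined by equations of degree at most $\Delta^{w^{s-1-j}}$. Then $\mathcal D^j(\pi_Y-\eta(Y)\chi)$ has size at most $p^{sj}$.

\smallskip
Note that $\eta(Y)=0$ whenever the codimension is at least two. We argue by induction on $j$. For $j=0$, a uniform vector lies in $Y$ with probability at most $\Delta^{w^s}p^{-s}\le\theta$. Thus $\pi_Y(e)\le\theta^e$.

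Let $j\ge1$ and $R=p^{s(j-1)}$. The components $Y_1,\ldots,Y_t$ of $Y$ have total degree at most $\Delta^{w^{s-j}}\le p/4$. By \eqref{eq:add},
\begin{equation}\label{eq:components}
\pi_Y=\sum_{i=1}^t(\pi_{Y_i}-\pi_{Y_i'}),\qquad Y_i'=Y_i\cap(Y_1\cup\cdots\cup Y_{i-1}).
\end{equation}
Each $Y_i'$ has smaller dimension than $Y_i$, and is defined in degree at most $\Delta^{w^{s-j}}$. By induction, $\mathcal D^j\pi_{Y_i'}$ has size at most $R$. The terms $\pi_{Y_i}$ for which $Y_i$ is a hyperplane defined over $\F$ sum to exactly $\eta(Y)\chi$.

Let $Z$ be any other component. For $v\in\F^w$, put
\[
Z_v=\{y:\ y+\Fb v\subseteq Z\}.
\]
This is a cone contained in $Z$, and it is defined in degree at most $\deg Z$. The vectors with $Z_v=Z$ form a subspace $S$ of $\F^w$, whose $\Fb$-span lies in $Z$. By the choice of $Z$, the codimension $c$ of $S$ is at least two. Conditioning on the first random vector gives
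\[
T_c\pi_Z=b,\qquad\text{where}\quad b=p^{-w}\sum_{v\notin S}\pi_{Z_v}.
\]
For $v\notin S$, irreducibility gives $\dim Z_v<\dim Z$. By induction, $\mathcal D^{j-1}b$ has size at most $R$.

If $c\le s$, then $T_c$ is a factor of $\mathcal D$, so $u=\mathcal D^j\pi_Z$ has size at most $R$. If $c>s$, then
\[
|u(e+1)|\le\tfrac\theta2|u(e)|+R\theta^e,\qquad |u(0)|\le(1+p^{-2})^{s^2}\le2.
\]
Induction on $e$ shows that $u$ has size at most $2R/\theta$. Summing in \eqref{eq:components} gives size at most $(p/4)(3R/\theta)\le p^sR$. This proves the claim.

Apply the claim with $j=s-1$, and evaluate at $e=s^2$:
\[
\big|(\mathcal D^{s-1}\pi_\varphi)(s^2)-\eta(\varphi)\,\lambda\big|\le p^{2s^2-s^3},\qquad
\lambda=p^{-s^2}\prod_{c=2}^s(p^{-1}-p^{-c})^{s-1}\ge p^{-3s^2}.
\]
The operator $\mathcal D^{s-1}$ has order at most $s^2$, and the absolute values of its coefficients sum to at most $2$. Dividing by $\lambda$ proves the lemma. \qed

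\section{Proof of Proposition~\ref{prop:gap}}
Constants may depend on $s$, and $N$ is sufficiently large. Let $d$ be the largest power of two with $d^m\le N^{1/3}$. Choose a prime $p$ between $2^{\lceil\sqrt d\rceil}$ and twice that number. Put
\[
\F=\F_p,\qquad k=p^m,\qquad \Delta=4md.
\]
The prime $p$ exceeds every fixed power of $N$. In particular, Lemma~\ref{lem:extra} applies with $w=m-1$. We will also use the Schwartz--Zippel bound: a nonzero polynomial of degree at most $\Delta$ on an affine space vanishes on at most a fraction $\Delta/p<1/2$ of its points.

\subsection{Encoding the formula}
Identify the grid $\mathcal G=\{0,\ldots,d-1\}^m\subseteq\F^m$ with a Boolean cube through binary expansions. Let $\T$ consist of $0$ and the vectors $\pm2^ie_t$ with $1\le2^i<d$ and $1\le t\le m$. Neighbors in the cube differ by an element of $\T$, and $|\T|=O(\log N)$.

Place every variable and every clause at an independent uniform grid point. For each occurrence of a variable in a clause, join their points by correcting the bits in order. Store a copy of the variable at every step of this path. Require all copies to be Boolean, consecutive copies to be equal, and each clause to hold for the copies at its own point.

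A given step of a given path is uniformly distributed, and is independent of all but $O(1)$ other paths. Fix a step number and a grid point. The number of paths that are at this point at this step has mean and variance $O(N/d^m)$. By Chebyshev's inequality and a union bound, all these numbers are $O(N/d^m)$, except with probability $O(d^{2m}\log N/N)=o(1)$. If this fails, the reduction stops. It is the only way in which the reduction can fail.

After padding, each point $\xi\in\mathcal G$ holds $b=O(N\log N/d^m)$ unknowns $\sigma(\xi)\in\F^b$ and $b$ equations
\[
R_\xi\big((\sigma(\xi+\tau))_{\tau\in\T}\big)=0.
\]
The equations have degree at most three and involve only grid points. The system is solvable if and only if the formula is satisfiable.

Let $\ell_\xi$ be the Lagrange polynomials of the grid, and let $Z(t)=\prod_{i=0}^{d-1}(t-i)$. Put $\Sigma=\F^{(m+1)b}$. For a polynomial map $f=(\sigma,\psi_1,\ldots,\psi_m):\F^m\to\Sigma$ of degree at most $\Delta$, consider the identity
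\begin{equation}\label{eq:identity}
\sum_{\xi\in\mathcal G}\ell_\xi(X)\,R_\xi\big((\sigma(X+\tau))_{\tau\in\T}\big)=\sum_{t=1}^mZ(X_t)\psi_t(X).
\end{equation}
Both sides have degree at most $4\Delta$. If the identity holds, evaluating it on $\mathcal G$ solves the system. Conversely, a solution of the system has an interpolant $\sigma$ of degree at most $md$. The left side of \eqref{eq:identity} then has degree at most $\Delta$ and vanishes on $\mathcal G$. Division by $Z(X_1),\ldots,Z(X_m)$ supplies the $\psi_t$. Thus \eqref{eq:identity} is solvable exactly when the formula is satisfiable.

\subsection{The matrices}
{\bf Hash functions.} We use the following result \cite[Theorem 3.3]{guv}. Let $P$ be irreducible of degree $r$ over $\F_k$, and let $h\ge2$ and $t\ge1$ be integers. For a polynomial $v$ over $\F_k$ of degree below $r$, and for $j\in\F_k$, put
\[
h_j(v)=\big((v^{h^i}\bmod P)(j)\big)_{0\le i<t}.
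\]
Then every set $S$ of at most $h^t$ such polynomials satisfies $\sum_j|h_j(S)|\ge(k-(r-1)(h-1)t)|S|$.

Take $r=(m+1)b$, $h=p$ and $t=4m+1$, and regard $\Sigma$ as a set of coefficient vectors. Raising to the power $p$ is $\F$-linear. We obtain $k$ maps $h_j:\Sigma\to\Sigma'=\F_k^{4m+1}$, all $\F$-linear, such that
\begin{equation}\label{eq:expand}
\sum_j\big(|S|-|h_j(S)|\big)\le p^2|S|\qquad\text{whenever }|S|\le2k^4.
\end{equation}

\smallskip\noindent
{\bf Columns.} Let $W$ range over the linear hyperplanes of $\F^m$. Their number is between $k/p$ and $k$. A \emph{label} of $W$ is a tuple $a=(a_\tau)_{\tau\in\T}$ of polynomial maps $a_\tau:W+\tau\to\Sigma$ of degree at most $\Delta$. We require \eqref{eq:identity} to hold on $W$ when $f(X+\tau)$ is replaced by $a_\tau(X+\tau)$.

A \emph{position} of $a$ is a pair $(\tau,\xi)$ with $\xi\in W+\tau$, and its \emph{value} is $a_\tau(\xi)$. A label has $|\T|p^{m-1}\le k$ positions. We also regard $a$ as the single polynomial map $X\mapsto(a_\tau(X+\tau))_\tau$ on $W$. Restrictions to linear subspaces of $W$ are understood in this sense.

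A \emph{table} is a polynomial map $\omega:\F^m\to\Sigma'$ of degree at most $\Delta$. Write $\omega[W]$ for the tuple of its restrictions to the sets $W+\tau$. The vector $z=(x,y)$ has an entry $x_{W,a}$ for every hyperplane and label, and an entry $y_{j,\omega}$ for every hash function and table.

\smallskip\noindent
{\bf Rows.} Let $U\subset W$ be a linear subspace of dimension $m-2$. Let $x_{W,U}$ be the vector indexed by polynomial maps $g$ on $U$ of degree at most $\Delta$, with entries $\sum_{a:\,a|_U=g}x_{W,a}$. Define
\[
Az=Ax=k^{-1/2}(x_{W,U})_{U\subset W}.
\]
Each $U$ lies in $p+1$ hyperplanes. Let $\Pi$ be the orthogonal projection that replaces each block $(W,U)$ by the average of the $p+1$ blocks with the same $U$. The matrix $B$ is the stack of three matrices.
\begin{enumerate}
\item The matrix $B_1$ compares labels with tables. For every $j$, every $W$ and every tuple $\alpha$ of maps $W+\tau\to\Sigma'$ of degree at most $\Delta$, put
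\[
r_j(W,\alpha)=\sum_{a:\,h_j\circ a=\alpha}x_{W,a}-\sum_{\omega:\,\omega[W]=\alpha}y_{j,\omega},\qquad B_1z=k^{-1/2}(r_j)_j.
\]
\item The matrix $B_2=({\rm Id}-\Pi)A$ compares labels with each other.
\item The residual is $B_3z=k^{-1/2}Hx$, where $H$ stacks matrices $H_e$ for $s^2\le e\le2s^2$. A row of $H_e$ is indexed by $W$, a tuple $(v_1,\ldots,v_e)\in W^e$, and a polynomial map $g$ of degree at most $\Delta$ on their span. Its value on $x$ is $|W|^{-e/2}\sum x_{W,a}$, summed over the labels that restrict to $g$.
\end{enumerate}
The columns of $H_e$ are unit vectors, and columns of different hyperplanes are orthogonal. For distinct labels $a,a'$ of one hyperplane, their inner product is $\pi_{a-a'}(e)$. The columns of $H$ have norm at most $2s$, and those of $A$, $B_1$ and $B_2$ have norm at most $1$. So all columns of $A$ and $B$ have norm at most $2$.

The logarithm of the number of possible labels is
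\[
O(|\T|\,b\,\Delta^{m-1}\log p)=O(N\log^2N/\sqrt d)=o(N).
\]
For tables it is $O(d^m\log p)=o(N)$. The remaining indices range over $k^{O(1)}$ values. Hence the matrices can be written down in time $2^{o(N)}$.

\smallskip\noindent
{\bf Part (a).} Let $f$ solve \eqref{eq:identity}. For each $W$, put a one on the label obtained by restricting $f$. For each $j$, put a one on $h_j\circ f$, which is a table because $h_j$ is linear. Set all other entries to zero. Then $\|z^*\|_1\le2k$, $B_1z^*=0$, $B_2z^*=0$ and $\|B_3z^*\|\le2s$. Each $W$ contains at least $k/p^2$ subspaces $U$, so $\|Az^*\|^2\ge k/p^3$.

\subsection{A decomposition for unsatisfiable formulas}
\begin{Lemma}\label{lem:split}
If the formula is unsatisfiable, then for every $z=(x,y)$ we can write $x=u+v$ with
\[
\|u\|\le\|B_1z\|+k^{-3/2}\|z\|_1,\qquad \|v\|_1\le2p^4\|z\|_1/k.
\]
\end{Lemma}

\begin{proof}
Spread the mass $|x_{W,a}|$ of each label evenly over its positions. For $\nu\in\Sigma$, let ${\rm wt}(\nu)$ be the total mass on positions with value $\nu$. These weights sum to $\|x\|_1$. Order $\Sigma$ by nonincreasing weight, and let $V$ consist of the first $k^4$ values.

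Call a label \emph{heavy} if all its values are in $V$. Any other label has a value of weight at most $\|x\|_1/k^4$, and hence $|x_{W,a}|\le\|x\|_1/k^3$. The part $x^{\rm light}$ of $x$ on these other labels thus satisfies
\begin{equation}\label{eq:light}
\|x^{\rm light}\|\le k^{-3/2}\|x\|_1.
\end{equation}

\emph{Step 1: collisions carry little mass.} Say that a value is \emph{$j$-bad} if some earlier value in $V$ has the same image under $h_j$. Let $c(\nu)$ count the $j$ for which $\nu$ is $j$-bad. For $t\le k^4$, \eqref{eq:expand} shows that $c$ sums to at most $p^2t$ over the first $t$ values. For $t>k^4$, split the values after $V$ into groups of at most $k^4$. Applying \eqref{eq:expand} to the union of $V$ with one group bounds the contribution of that group by $2p^2k^4$. So $c$ sums to at most $3p^2t$ over the first $t$ values, for every $t$. Summation by parts gives
\[
\sum_\nu{\rm wt}(\nu)c(\nu)\le3p^2\|x\|_1.
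\]
Call a label \emph{$j$-bad} if at least $p^{m-2}/4$ of its positions have $j$-bad values. This is a fraction $1/(4p|\T|)$ of its positions. If $b_j$ is the total mass of the $j$-bad labels, then
\begin{equation}\label{eq:bad}
\sum_jb_j\le12p^3|\T|\,\|x\|_1\le p^4\|x\|_1.
\end{equation}
Call a label \emph{$j$-good} if it is heavy and not $j$-bad.

\emph{Step 2: if $a$ is $j$-good, then any other label $a'$ of the same hyperplane with $h_j\circ a'=h_j\circ a$ is $j$-bad.} The two labels differ in at least $p^{m-1}/2$ positions. At all but fewer than $p^{m-2}/4$ of these, the value of $a$ is in $V$ and is not $j$-bad. There, the value of $a'$ has the same hash, so it must come later in the order and is $j$-bad.

\emph{Step 3: for fixed $j$ and $\omega$, fewer than $p^2$ of the $j$-good labels $(W,a)$ satisfy $h_j\circ a=\omega[W]$.} By Step 2, these labels belong to distinct hyperplanes. Take two of them, $(W,a)$ and $(W',a')$, and any $\tau,\tau'\in\T$. The affine space $(W+\tau)\cap(W'+\tau')$ has $p^{m-2}$ points. At more than half of them, neither $a_\tau$ nor $a'_{\tau'}$ has a $j$-bad value. The two values there lie in $V$ and have the same hash, so they are equal. Hence $a_\tau=a'_{\tau'}$ on the whole intersection.

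Suppose there were $p^2$ such labels. Greedily choose $5\Delta+2$ of their hyperplanes, $W_1,W_2,\ldots$, so that any three normals are linearly independent. This is possible because each choice has to avoid only $O(\Delta^2p)<p^2$ hyperplanes. Let $a^i$ be the label of $W_i$, and let $\lambda_i$ be a linear form defining $W_i$.

There is a map $f$ of degree at most $\Delta$ that equals $a^i_0$ on $W_i$ for all $i\le\Delta+1$. Indeed, suppose $f$ works for the first $i\le\Delta$ hyperplanes. On $W_{i+1}$, the difference $a^{i+1}_0-f$ vanishes on $i$ distinct hyperplanes. It therefore equals $\lambda_1\cdots\lambda_i\,g$, with $\deg g\le\Delta-i$. Extend $g$ to $\F^m$ without raising its degree, and add this product to $f$.

Now let $i>\Delta+1$ and $\tau\in\T$. On $W_i+\tau$, the difference $a^i_\tau-f$ vanishes on the $\Delta+1$ distinct hyperplanes cut out by $W_1,\ldots,W_{\Delta+1}$. So it is zero. Consequently $f$ satisfies \eqref{eq:identity} on the remaining $4\Delta+1$ hyperplanes. The identity has degree at most $4\Delta$, so it holds everywhere. This contradicts unsatisfiability.

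\emph{Step 4: averaging.} Define $u_j$ to equal $r_j(W,h_j\circ a)$ on the $j$-good labels, and zero elsewhere. By Step 2, distinct $j$-good labels use distinct entries of $r_j$, so $\|u_j\|\le\|r_j\|$. Put $v_j=x-x^{\rm light}-u_j$. On a $j$-good label,
\[
v_j(W,a)=\sum_{\omega:\,\omega[W]=h_j\circ a}y_{j,\omega}-\sum_{a'\ne a:\,h_j\circ a'=h_j\circ a}x_{W,a'}.
\]
By Step 3, each table occurs in fewer than $p^2$ of these expressions. By Step 2, each $a'$ occurs at most once and is $j$-bad. The other nonzero entries of $v_j$ are entries of $x$ on $j$-bad labels. Therefore
\[
\|v_j\|_1\le p^2\sum_\omega|y_{j,\omega}|+2b_j.
\]
Set $v=k^{-1}\sum_jv_j$ and $u=x^{\rm light}+k^{-1}\sum_ju_j$. By Cauchy--Schwarz, $k^{-1}\sum_j\|r_j\|\le\|B_1z\|$. The lemma now follows from \eqref{eq:light} and \eqref{eq:bad}.
\end{proof}

\subsection{Part (b)}
Put $\Xi=\|Bz\|+k^{-3/2}\|z\|_1$, and take $x=u+v$ from Lemma~\ref{lem:split}. Then
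\begin{equation}\label{eq:three}
\|u\|\le\Xi,\qquad k^{-1/2}\|v\|_1\le2p^4\Xi,\qquad k^{-3/2}\|u\|_1\le2\Xi.
\end{equation}
We bound $Au$ using the residual $B_3$, and $Av$ using the comparisons $B_2$.

Two distinct labels $a,a'$ of $W$ agree on exactly $\eta(a-a')$ subspaces $U$. Hence
\[
k\|Au\|^2\le k\|u\|^2+\sum_W\sum_{a\ne a'}u_{W,a}u_{W,a'}\,\eta(a-a').
\]
Apply Lemma~\ref{lem:extra}. Since $s\ge14$, its error is at most $k^{-2}$, and $\Gamma:=2p^{3s^2}\le k$. For each $e$ we have
\[
\sum_W\sum_{a\ne a'}u_{W,a}u_{W,a'}\,\pi_{a-a'}(e)=\|H_eu\|^2-\|u\|^2.
\]
It follows that
\[
\|Au\|^2\le2\|u\|^2+\Gamma\|Hu\|^2/k+\|u\|_1^2/k^3.
\]
Also, $k^{-1/2}\|Hu\|\le\|B_3z\|+2sk^{-1/2}\|v\|_1$. Together with \eqref{eq:three}, this yields
\begin{equation}\label{eq:Au}
\|Au\|=O(\sqrt\Gamma\,p^4\,\Xi).
\end{equation}

Two distinct hyperplanes contain exactly one common $U$. Therefore
\[
\|\Pi Av\|^2=\frac1{k(p+1)}\sum_U\Big\|\sum_{W\supset U}v_{W,U}\Big\|^2\le\frac{\|Av\|^2}{p+1}+\frac{\|v\|_1^2}{k(p+1)}.
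\]
By Pythagoras, $\|Av\|^2\le2\|({\rm Id}-\Pi)Av\|^2+\|v\|_1^2/k$. Since $v=x-u$, we have $\|({\rm Id}-\Pi)Av\|\le\|B_2z\|+\|Au\|$. Combining these bounds with \eqref{eq:three} and \eqref{eq:Au} gives
\[
\|Az\|\le\|Au\|+\|Av\|=O\big(p^{3s^2/2+4}\,\Xi\big).
\]
For large $N$ this is at most $p^{2s^2}\Xi$, which is \eqref{eq:sound}. \qed

\end{document}
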